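# One Hidden Layer Suffices: Gradient Descent Solves Least Squares in Time Polylogarithmic in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of least-squares regression by gradient methods is governed by the condition number $\kappa$ of the data. No fixed choice of step sizes and momentum improves on $\sqrt\kappa$ iterations, even in fixed dimension. Arora, Cohen and Hazan proposed that replacing a linear model by a linear network can accelerate gradient descent (GD), but found no such effect for the square loss. We prove that a single hidden layer already improves the dependence on $\kappa$ exponentially. With one data-independent random step size schedule shared by both layers, and exponentially small random perturbations, GD solves every $d$-dimensional least-squares problem in $\mathrm{poly}(d,\log\kappa)$ iterations. Without the hidden layer, the same resources require $\kappa^{\Omega(1)}$ iterations. The proof builds on the principle, made precise by MacDonald and Vidal, that oscillation across a manifold of minima drives descent on the sharpness along it. We show that this descent can be made to act on the Hessian eigenvalues one at a time, until the hidden layer has whitened the data.

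## 1 Introduction

Least-squares regression with $d$ features and $q$ outputs amounts to minimising
$$F(x)=\tfrac12|H^{1/2}(x-x_*)|^2,\qquad x\in\mathbb R^{d\times q},\tag{1}$$
where $H$ is the covariance of the features. If $H$ has condition number $\kappa$, gradient descent (GD) with constant step size needs order $\kappa$ iterations, and momentum reduces this to $\sqrt\kappa$. Arjevani and Shamir [2] showed that $\sqrt\kappa$ is optimal in every dimension among *oblivious* methods, that is, linear recursions whose coefficients are fixed before the data are seen.

Arora, Cohen and Hazan [3] suggested another route to acceleration: keep GD, but write $x$ as a product of matrices. The shallowest such model has one hidden layer,
$$\ell(W,a):=F(Wa),\qquad W\in\mathbb R^{d\times d},\quad a\in\mathbb R^{d\times q}.\tag{2}$$
They observed speed-ups for losses with exponent greater than two, but none for the square loss, in agreement with [4]. This leaves a basic question. *Can GD on (2), with step sizes chosen in advance, beat every oblivious method on (1)?* We answer it using the dynamics of GD with large step size, whose relevant features we first recall.

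**The contributions of [1]:** MacDonald and Vidal [1], extending [5], give a normal form for GD near a manifold of flat minima. An oscillation of amplitude $y$ along the top Hessian eigenvector moves the iterate along the solution manifold by a gradient step on the sharpness, of size proportional to $y^2$. For matrix factorisation, they also show that a flat minimum splits into a top singular block and a remainder, and that the oscillation leaves the remainder untouched.

Their goal is to describe which minimum is selected. We use the same mechanism to build a preconditioner: lowering the top eigenvalue while leaving the others in place improves the condition number, and the operation can be repeated.

**Technical challenges of analysis:** Repeating it across all $\log\kappa$ scales raises three difficulties.

1. One step size serves both layers. To act quickly on a direction where $H$ is small, $a$ must be so large that the update of $W$ is unstable in the directions where $H$ is large. We must therefore keep $W$ aligned with the eigenspaces of $H$ up to exponentially small error.
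2. This alignment is lost if two directions at different scales of $H$ oscillate simultaneously. Yet our aim is to bring all the Hessian eigenvalues together, and the schedule does not know where they are.
3. $H$ may have repeated or nearly repeated eigenvalues, so the top eigenvalue need not be simple, as it is in [1].

**Paper contributions:** Our main conclusion is the following.

> With *one hidden layer* and a *data-independent* schedule, slightly perturbed GD learns to whiten the data, and solves *every* least-squares problem in $\mathrm{poly}(d,\log\kappa)$ iterations.

Specifically:

1. We derive a normal form for a cycle of unstable steps followed by stable steps. It is a power iteration followed by a rank-one reduction of the Hessian (Section 4).
2. We arrange such cycles into a schedule and prove the bound above, with no assumption on eigenvalue gaps or on the alignment of $x_*$ with $H$ (Theorem 5.1).
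3. We prove that without a hidden layer, even randomised and noisy oblivious methods need $\kappa^{\Omega(1)}$ iterations, and that with one hidden layer $\Omega(\log\kappa)$ iterations remain necessary (Theorem 5.2).

## 2 Related work

**Gradient descent on linear networks:** The analysis in [3] identifies a preconditioner induced by depth under gradient flow, and proves a speed-up in an example with quartic loss. Linear convergence for the square loss is known under various conditions on width and initialisation [6, 7, 8]. For wide networks, GD needs order $\kappa$ iterations [7] and momentum needs order $\sqrt\kappa$ [9], exactly as for (1). The effect of depth on training-time scaling is studied in [10]. We know of no published guarantee for predetermined step sizes on a linear network, valid for all problems (1), that improves on $\sqrt\kappa$.

**Gradient descent with large step size:** Unstable steps reduce sharpness in the catapult phase [11] and at the edge of stability [12, 13, 14]. Warm-up exploits this in practice [15], and [16] designs adaptive step sizes that seek flat minima. These works concern the top of the spectrum, whereas we must also preserve its bottom. Unstable steps applied directly to (1) attain the rate $\sqrt\kappa$ [17]. The update that emerges from our cycles resembles the space dilation of Shor [18], which is an explicitly adaptive algorithm.

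## 3 Theoretical setting

### 3.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the semidefinite order. Constants in $O(\cdot)$ are absolute.

### 3.2 Problem setting

Fix $\kappa\ge3$. A *problem* is a pair $(H,x_*)$ with $H$ symmetric, $\kappa^{-1}I\preceq H\preceq I$ and $|x_*|\le1$. A step of size $\eta$ is the map
$$(W,a)\mapsto(W,a)-\eta\nabla\ell(W,a).$$
Given a failure probability $p\in(0,1)$ and a large absolute constant $C_0$, set
$$N:=\Big\lceil \frac{C_0\,d\log\kappa}{p}\Big\rceil,\quad \varepsilon:=N^{-70},\quad \delta:=\varepsilon^2,\quad n:=\delta^{-3},\quad \sigma:=n^{-n},\quad\omega:=\sigma^{9/10}.$$

We initialise at $W=\omega^{-1/2}I$ and $a=0$. Multiplying both layers by $\omega^{1/2}$ and dividing the step sizes by $\omega$ gives GD started from $(I,0)$, with $x_*$ replaced by $\beta:=\omega x_*$. We use these rescaled variables in Subsection 3.3, Section 4 and Appendices A–C.

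### 3.3 The schedule

A *cycle at level* $\theta>0$ has three parts.

1. **Perturbation:** add $\sigma\xi$ to the first column of $a$, where $\xi\sim\mathcal N(0,I_d)$ is drawn afresh.
2. **Heating:** take $n$ steps of size $(n+1)/\theta$.
3. **Cooling:** take $n^3$ steps of size $1/\theta$.

In the original variables, a perturbation changes the predictor $Wa$ by only $O(\sigma^{1/10}|\xi|)$.

The schedule opens with one cooling phase at level $2$. It then runs *rounds* $k=1,\dots,k_{\max}:=\lceil\delta^{-1}\log(2\kappa)\rceil$. Let $U_k$ be independent and uniform on $[0,1]$, and put $\theta_k:=2e^{-\delta(k+U_k)}$. Round $k$ consists of cycles called *probes*, at the levels
$$\theta_k\exp\Big(\frac{i}{(2n+1)N^9}\Big),\qquad i=\lceil(2n+1)N^{10}\delta\rceil,\dots,1,0,$$
followed by a *closing cycle* at level $\theta_k(nN^4)^{-1/(2n+1)}$.

Let $T_0$ be the number of steps taken so far. A round has at most $3nN^{10}\delta$ cycles, so $T_0=O(n^4N^{11})=N^{O(1)}$. From time $T_0$ on, we use the constant step size $\kappa$ and no perturbations.

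## 4 Normal form for a cycle of GD

The minimisers of $\ell$ near the initial point form the manifold $\{a=W^{-1}\beta\}$. We use $W$ as a coordinate along it and $u:=a-W^{-1}\beta$ as a coordinate across it. Up to terms carrying a factor $\omega$, the nonzero Hessian eigenvalues on this manifold are those of $K:=W^THW$, and a step reads
$$u\mapsto(I-\eta K)u,\qquad W\mapsto W-\eta HWuu^T.$$
When $u$ is a top eigenvector of $K$, the second map is a gradient step on the sharpness $\|K\|$ of size $\eta|u|^2/2$, as in [1].

Group nearly equal eigenvalues of $H$ into *clusters*. Write $K_A$ for the block of $K$ on a cluster $A$, $\xi_A$ for the component of $\xi$ in $A$, and $h_A$ for the largest eigenvalue of $H$ there.

**Theorem 4.1 (Informal).** *Suppose that $W$ is block diagonal up to exponentially small error, and that only the block $K_A$ has eigenvalues near $\theta$. If*
$$y:=\sqrt{h_A/\theta}\,(K_A/\theta)^n\xi_A$$
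*is small, then a cycle at level $\theta$ acts to leading order by*
$$K_A\mapsto K_A-\theta(2-|y|^2)yy^T.$$
*The other blocks are essentially unchanged, and $W$ remains block diagonal up to exponentially small error.*

The precise statement is Theorem B.2. It explains the schedule as follows.

1. If all eigenvalues of $K$ are clearly below $\theta$, then $y$ is negligible and nothing happens.
2. When the slowly falling level of the probes meets the top eigenvalue, it pushes that eigenvalue down. This feedback holds $\mathbb E|y|^2$ in a known range, although the schedule never observes it.
3. The closing cycle amplifies $y$ by a known factor and throws one eigenvalue down by a random amount. With high probability it lands away from all the others, so no two clusters ever oscillate together.

## 5 Convergence theorems

### 5.1 One hidden layer

As the level falls from $2$ to $1/\kappa$, it gathers every eigenvalue of $K$ into a narrow band just beneath it. GD then converges at a rate independent of $\kappa$. See Appendix C for the proof.

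**Theorem 5.1.** *For every problem $(H,x_*)$, with probability at least $1-p$, GD on (2) with the initialisation and schedule of Section 3 satisfies*
$$|W_ta_t-x_*|\le2^{-(t-T_0)}\qquad\text{for all }t\ge T_0,\qquad\text{where }T_0=\Big(\frac{2d\log\kappa}{p}\Big)^{O(1)}.$$
*Moreover, $W_t^THW_t$ has condition number at most $2$ for all $t\ge T_0$.*

### 5.2 Lower bounds

For randomised methods, the bound of [2] concerns the expected iterate. It therefore does not rule out a high-probability guarantee like Theorem 5.1. Our second theorem does. It covers all recursions
$$x_{t+1}=\sum_{s\le t}\big(R_{t,s}x_s+S_{t,s}\nabla F(x_s)\big)+\nu_t,\tag{3}$$
where $x_0$, the linear maps $R_{t,s},S_{t,s}$ and the perturbations $\nu_t$ have any joint law that does not depend on the problem. See Appendix D for the proof.

**Theorem 5.2.** *If a method (3) achieves $|x_T-x_*|\le1/2$ with probability at least $3/4$ on every problem, then $T\ge(\kappa^{1/20}-1)/2$. If GD on (2) achieves the same, with data-independent initialisation, step sizes and additive perturbations, then $3^T\ge(\kappa^{1/20}-1)/2$.*

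In fixed dimension, the complexity is therefore $\kappa^{\Theta(1)}$ with no hidden layer and $(\log\kappa)^{\Theta(1)}$ with one.

## 6 Limitations, discussion and conclusion

One hidden layer changes the dependence of GD on the condition number from polynomial to polylogarithmic, through descent on the sharpness along the solution manifold. Several questions remain.

**The polynomial:** Theorem 5.1 is a complexity separation, not a practical algorithm. Our unoptimised exponent is about $1700$, while the adaptive conjugate gradient method needs only $d$ steps. Some polynomial dependence on $d$ is unavoidable [19], but the right one is unknown.

**Scale and precision:** We assume exact arithmetic. The initial weights and the transient loss values are exponential in $N^{O(1)}$. We do not know whether weights of moderate size suffice.

**Randomness:** The perturbations restart the oscillation after each cooling phase and randomise where eigenvalues land. Whether unperturbed GD with a deterministic schedule can match Theorem 5.1 is open.

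## A Additional notation

We write $O^*(x)$ for a quantity of norm at most $(\kappa N)^Cx$, with $C$ absolute. Taking $C_0$ large makes $N$ exceed any given absolute constant and makes each such factor at most $e^N$. All step sizes, and $T_0$ itself, are $O^*(1)$. Put
$$\gamma:=\varepsilon/N,\qquad\zeta:=N^2/n,\qquad\text{so that}\qquad\zeta\le\delta=N^{-69}\gamma.$$

**Clusters.** Order the eigenvalues of $H$ and cut the list wherever two consecutive ones have ratio greater than $e^\gamma$. The corresponding sums of eigenspaces are the *clusters*. For a cluster $B$, let $H_B,W_B$ be the diagonal blocks of $H,W$, and let $u_B$ be the component of $u$ in $B$. Set
$$h_B:=\|H_B\|,\qquad K_B:=W_B^TH_BW_B,\qquad E:=\big\|W-\textstyle\bigoplus_BW_B\big\|.$$
Since $d\le N$, we have $e^{-\varepsilon}h_BI\preceq H_B\preceq h_BI$.

**Dormancy.** Each cluster is *dormant* until the start of the first cooling phase whose level is below $nh_B$, and is *awake* thereafter. The levels of round $k$ lie in $[\theta_ke^{-\zeta},\theta_ke^{2N\delta}]$. Every level is at least $e^{-\delta}$ times the preceding one, and at most twice any earlier one. Hence, during a step of size $\eta$ at level $\theta$,
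$$\eta h_B\le2\ \text{ if $B$ is dormant},\qquad h_B\ge\theta/(2n)\ \text{ if $B$ is awake}.\tag{4}$$
Let $P$ be the orthogonal projection onto the dormant clusters, and set
$$v:=(I-P)u,\qquad D:=\|(W-I)P\|+\|P(W-I)\|+|Pu|.$$
Waking a cluster does not increase $D$.

**Defect.** The *defect* $\mathcal D$ is the largest value of $\max\{1,\,e^{n\gamma/5}E,\,\sigma^{-7/8}D\}$ attained so far. Put $\bar E:=e^{-n\gamma/5}\mathcal D$. Then $\bar E$ is nondecreasing and $\bar E\ge\max\{E,\sigma^{3/5}\}$. If $\mathcal D\le e^{n\gamma/10}$, then $\bar E\le e^{-n\gamma/10}$ and $D\le\sigma^{4/5}$.

## B Normal form for a cycle

We first estimate a single step at level $\theta$, marking updated quantities with primes. Write $m_B:=\min\{h_B,\theta\}$.

**Lemma B.1.** *Suppose that $|u|\le1$, $\mathcal D\le e^{n\gamma/10}$ and $0.8m_BI\preceq K_B\preceq1.2m_BI$ for all $B$. Then $\|W\|\le2$, $\|W^{-1}\|=O^*(1)$, and for all clusters $A,B$,*
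$$W_B'=W_B-\eta H_BW_Bu_Bu_B^T+O^*(\bar E),\qquad E'\le E+O^*\big(|u|(\bar E+|u-u_A|)\big).\tag{5}$$
*If also $\|W'^{-1}\|=O^*(1)$, then*
$$D'\le(1+O^*(|u|))D+O^*(\omega),\tag{6}$$
$$u_B'=(I-\eta K_B)u_B+O^*(\bar E|v|+\sigma^{8/5})\qquad\text{for awake }B.\tag{7}$$

*Proof.* We have $\|W_B\|^2\le1.2e^\varepsilon$ and $\|W_B^{-1}\|^2\le h_B/(0.8m_B)=O(\kappa)$. Since $E\le e^{-n\gamma/10}$, the bounds on $W$ follow.

The gradient of $F$ at $Wa$ is $HWu$, and $a=u+W^{-1}\beta$. Thus
$$W'=W-\eta HWuu^T+O^*(\omega|u|),\qquad u'=(I-\eta K)u+(W^{-1}-W'^{-1})\beta.\tag{8}$$
The last term is $O^*(\omega|u|)$ when $\|W'^{-1}\|=O^*(1)$.

The $(B,B')$ block of $HWuu^T$ is $H_BW_Bu_Bu_{B'}^T+O(E|u|^2)$. If $B\ne B'$, at least one of them differs from $A$. This proves (5).

By the definition of $D$, we have $PWu=O(D)$ and $PK=PH+O(D)$. Hence $(W'-W)P$, $P(W'-W)$ and $Pu'-(I-\eta H)Pu$ are all $O^*(|u|D+\omega)$. By (4), $I-\eta H$ has norm at most one on the dormant clusters, which proves (6).

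Finally, $K=\bigoplus_BK_B+O(E)$ and $(I-P)KP=O(D)$. So $(Ku)_B=K_Bu_B+O(E|v|+D^2)$ for awake $B$, which proves (7). ∎

The *load* of a cluster $A$ at level $\theta$ is
$$\Psi:=h_A\,\theta^{-2n-1}\operatorname{tr}K_A^{2n}.$$
A cycle at level $\theta$ is *admissible with leading cluster $A$* if, just before its perturbation:

- **(A1)** $0.9m_BI\preceq K_B\preceq1.1m_BI$ for all $B$;
- **(A2)** $\|K_B\|\le e^{-\gamma/5}\theta$ for all $B\ne A$;
- **(A3)** $\Psi\le3N^{-2}$;
- **(A4)** $\mathcal D\le e^{n\gamma/20}$ and $|v|\le\sigma^{3/2}$.

It is *idle* if $\|K_A\|\le e^{-\zeta}\theta$, and *live* otherwise. The inequality defining an idle cycle forces $\Psi=O^*(e^{-2N^2})$.

**Theorem B.2.** *Consider an admissible cycle with $|\xi|^2\le N$. At its end $|v|\le\sigma^{3/2}$, and each $K_B$ with $B\ne A$ has changed by $O^*(e^{-N^2})$.*

1. *If the cycle is idle, then $K_A$ also changes by $O^*(e^{-N^2})$, and $\mathcal D$ grows by a factor of at most $1+e^{-N}$.*
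2. *If the cycle is live, then $\mathcal D$ grows by a factor of at most $e^{N^3}$. Put $X:=K_A/\theta$, $y:=\sqrt{h_A/\theta}\,X^n\xi_A$ and $\alpha:=\sqrt{N\Psi}$, all evaluated at the start of the cycle. Then*
$$0.8I\preceq X\preceq I,\qquad|y|\le\alpha,\qquad|(I-X)y|\le2\zeta\alpha.\tag{9}$$
*For some vector $z\in A$, the value $X^+$ of $K_A/\theta$ at the end of the cycle satisfies*
$$X^+=X-zz^T+O(\delta\alpha^2),\qquad zz^T=(2-|y|^2)yy^T+O(\varepsilon\alpha^2).\tag{10}$$

*Proof.* Let $\mu:=\max\{\|K_A\|/\theta,\,e^{-\zeta}\}$ at the start of the cycle. In a live cycle, (A1) gives $h_A\ge0.9\theta$ and $X\succeq0.8I$, and then (A3) gives $X\preceq I$. So $\mu\le1$ in both cases. In a live cycle we also have $\alpha\ge\sqrt{Nh_A/\theta}\,\mu^n$. Together with
$$(1-x)x^n\le(1-\mu)\mu^n+(\mu-x)x^n\le2\zeta\mu^n\qquad(0\le x\le\mu),\tag{11}$$
this proves (9).

Let time $0$ follow the perturbation, so that heating ends at time $n$. We argue by induction on time, maintaining the hypotheses of Lemma B.1 and the bound
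$$\|K_B(t)-K_B(0)\|\le\theta n^{-2}\qquad\text{for all $B$ and all }t<n.$$
In each step, (5) controls $W_{t+1}$ from the state at time $t$, and so supplies the invertibility needed for (6) and (7). We call a term *negligible* if it is $O^*(e^{-n\gamma/10})$.

**Claim 1:** *During heating $|v_t|=O(\sqrt N\sigma(n\mu)^t)$, and after cooling $|v|\le\sigma^{3/2}$.*

Since $(n+1)x-1\le nx$ for $x\le1$, heating has $\|I-\eta K_B\|\le n\mu+O(1/n)$ for all $B$. As $|v_0|\le2\sqrt N\sigma$, the first bound follows from (7).

During cooling, (4) gives $\|I-\eta K_B\|\le1-0.4/n$ for awake $B$. Hence $|v'|\le(1-0.3/n)|v|+O^*(\sigma^{8/5})$, and $n^3$ steps give the second bound.

**Claim 2:** *Throughout the cycle, $|u-u_A|=O^*(\bar E)$.*

The dormant components are at most $D\le\bar E$, including at the moment they wake. For awake $B\ne A$, (A2) bounds the heating multiplier by $ne^{-\gamma/5}+O(1/n)$. By (7), Claim 1 and $\sigma n^n=1$,
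$$|u_B(t)|=O^*\big(\sigma(ne^{-\gamma/5})^t+\bar E\sigma(n\mu)^t\big)=O^*(\bar E)\qquad(t\le n).$$
During cooling the multiplier is at most one, so the bound persists. This proves the claim.

By (5), the blocks $B\neq A$ therefore change negligibly. By (5) and (6), each step satisfies
$$\mathcal D'\le\big(1+O^*(|u|)+\sigma^{1/50}\big)\mathcal D,\tag{12}$$
and so does the perturbation.

In an idle cycle $\mu^n=e^{-N^2}$, so $|u|=O^*(e^{-N^2})$ throughout. Then (5) and (12) close the induction and prove part 1.

Now suppose that the cycle is live. Then $\alpha\ge e^{-N^2}$, so negligible terms can be absorbed into all the errors below. Set
$$b:=\sqrt{h_A/\theta}\,u_A,\qquad M:=\theta^{-1/2}H_A^{1/2}W_A,\qquad\hat H:=H_A/h_A=I+O(\varepsilon).$$
Then $M^TM=K_A/\theta$, and (5) reads, up to negligible terms,
$$M'=M-\eta\theta\,\hat HMbb^T.\tag{13}$$

**Claim 3:** *At time $n$, $M^TM=X+O(\alpha^2/n)$ and $b_n=(-1)^n(y,0,\dots,0)+O(\zeta\alpha)$.*

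Claim 1 gives $|b_t|=O(\alpha(n\mu)^{t-n})$. Summing (13), $M^TM$ moves by $O(\alpha^2n^{-3})$ up to time $n-1$, as the induction requires, and by $O(\alpha^2/n)$ up to time $n$.

Put $\Gamma:=X-(I-X)/n$, so that $0\preceq\Gamma\preceq\mu I$. By (7),
$$b_{t+1}=-n\Gamma b_t+O\big(n^{-1}\alpha(n\mu)^{t-n}\big).$$
The first column of $b_0$ is $\sqrt{h_A/\theta}\,\sigma\xi_A$ and the others vanish, up to $O^*(\sigma^{3/2})$. Hence
$$b_n=(-1)^n\sqrt{h_A/\theta}\,(\Gamma^n\xi_A,0,\dots,0)+O(\alpha/n).$$
For $x\in[0.8,1]$ we have $(x-(1-x)/n)^n=x^n(1+O(1-x))$. So (11) lets us replace $\Gamma$ by $X$ at a cost of $O(\zeta\alpha)$.

**Claim 4:** *Equation (10) holds.*

By Claim 3 and (13), the first cooling step gives $M'=M-\hat HMyy^T+O(\delta\alpha^2)$. By (9),
$$\phi:=M^T\hat HMy-y=O(\varepsilon\alpha),\qquad c:=2-|\hat HMy|^2=2-|y|^2+O(\varepsilon\alpha^2).$$
With $z:=\sqrt c\,y+\phi/\sqrt c$, we obtain
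$$M'^TM'=X-cyy^T-\phi y^T-y\phi^T+O(\delta\alpha^2)=X-zz^T+\phi\phi^T/c+O(\delta\alpha^2).$$
Since $\delta=\varepsilon^2$, the term $\phi\phi^T/c$ is also $O(\delta\alpha^2)$.

By (7), (9) and Claim 3, $b_{n+1}=O(\delta\alpha)$. Each later step at least halves $|b|$, up to negligible terms, so the remaining change in $M^TM$ is $O(\delta^2\alpha^2)$. This proves the claim.

We have shown that $K_A$ moves by $O(\theta/N)$ and that $|u_t|\le2^{-|t-n|}$ up to negligible terms. By (12), $\log\mathcal D$ increases by at most
$$1+\sum_t\log\big(1+e^N2^{-|t-n|}\big)=O(N^2).$$
This closes the induction and proves part 2. ∎

The opening cooling phase starts from $W=I$ and $|u|\le\omega$, and is treated exactly like the cooling of an idle cycle. It ends with $\mathcal D\le2$, $|v|\le\sigma^{3/2}$ and $K_B=H_B+O^*(e^{-N^2})$.

## C Convergence theorem

### C.1 Three likely events

In each cycle, let $\xi_1$ be the component of $\xi$ along a top unit eigenvector of $\bigoplus_BK_B$, chosen before $\xi$ is drawn. These components are independent standard Gaussians. Write $\lambda:=\max_B\|K_B\|$, and consider the following events.

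- **(G1)** Every cycle has $|\xi|^2\le N$.
- **(G2)** Among any $N$ consecutive cycles, at least $N/4$ have $\xi_1^2\ge1$.
- **(G3)** At the start of each round $k$, $\lambda\notin[\theta_ke^{-3\zeta},\theta_k]$.

There are $N^{O(1)}$ cycles, $\mathbb P(|\xi|^2>N)\le2^{d/2}e^{-N/4}$, and $\mathbb P(\xi_1^2\ge1)>0.3$. By Hoeffding's inequality and a union bound, (G1) and (G2) each fail with probability at most $1/N$. The value of $\lambda$ at the start of round $k$ is independent of $U_k$, so (G3) fails with probability at most $3k_{\max}\zeta/\delta\le1/N$.

### C.2 A single round

Call round $k$ *active* if $\lambda>\theta_k$ at its start. The closing cycle of an active round is called a *kick*.

**Lemma C.1.** *Assume (G1)–(G3). Suppose that at the start of round $k$, with $A$ a cluster attaining $\lambda$:*

- **(R1)** *$0.94\min\{h_B,\theta_k\}I\preceq K_B\preceq1.01h_BI$ for all $B$;*
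- **(R2)** *$\lambda\le\theta_ke^{N\delta/2}$;*
- **(R3)** *$\|K_B\|\le e^{-\gamma/2}\lambda$ for all $B\ne A$;*
- **(R4)** *$\mathcal D\le e^{n\gamma/40}$ and $|v|\le\sigma^{3/2}$.*

*Then every cycle of the round is admissible with leading cluster $A$, and $\lambda\le\theta_k(1+O(\delta))$ at its end. If the round is not active, all its cycles are idle. If it is active, its probes change $K_A$ by $O(N^5\delta\theta_k)$ in total, and its kick is live with*
$$N^{-7}/3\le\Psi\le3N^{-2}.\tag{14}$$

*Proof.* By Theorem B.2, the admissible cycles of one round raise $\log\mathcal D$ by at most $3nN^{13}\delta\le n\gamma/40$. So (A4) persists. By (R2) and (R3), so does (A2).

If the round is not active, then $\lambda<\theta_ke^{-3\zeta}$, while every level is at least $\theta_ke^{-\zeta}$. By induction, all its cycles are admissible and idle.

Suppose that the round is active, and write $\psi:=n\Psi$. By (R2), the first probe is idle. Between consecutive probes, the change of level adds exactly $N^{-9}$ to $\log\psi$. The only other change in $\log\psi$ is that of $\Phi:=\log\operatorname{tr}K_A^{2n}$.

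As long as $\psi\le3N^{-6}$, (A3) holds and each probe changes $K_A$ by $O(\theta_kN^{-5}/n)$. The total change is then $O(N^5\delta\theta_k)$, so (A1) persists and $A$ continues to attain $\lambda$.

An idle probe changes $\Phi$ by $O^*(e^{-N^2})$. For a live probe, (10) gives $X^+=X-2yy^T+O(\varepsilon\alpha^2+\alpha^4)$, where $n\alpha^2=N\psi=O(N^{-5})$. Expanding the power,
$$\frac{\operatorname{tr}(X^+)^{2n}}{\operatorname{tr}X^{2n}}=1-4n\frac{y^TX^{2n-1}y}{\operatorname{tr}X^{2n}}+O\big(n\varepsilon\alpha^2+dn^2\alpha^4\big).$$
The error is $O(\psi N^{-3})$. The squared component of $y$ along the top eigenvector is at least $\Psi\xi_1^2/d$, and $\operatorname{tr}X^{2n}\le d\|X\|^{2n}$. Therefore
$$\Phi^+-\Phi\le-4\psi N^{-2}\xi_1^2+O(\psi N^{-3}),\qquad|\Phi^+-\Phi|=O(N\psi).\tag{15}$$
In particular, $\log\psi$ changes by $O(N^{-5})$ from one probe to the next.

**Claim 1:** *Every probe has $\psi\le2N^{-6}$.*

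Otherwise, the first violation is preceded by a run of consecutive probes with $\psi\in[N^{-6},2N^{-6}]$, over which $\log\psi$ increases by at least $1/2$. These probes are live. By (15) and (G2), any $N$ consecutive ones change $\log\psi$ by at most $-N^{-7}+O(N^{-8})<0$. The fewer than $N$ probes left over contribute $O(N^{-4})$, a contradiction.

**Claim 2:** *The last probe has $\psi\ge N^{-11}/2$.*

Whenever $\psi\le N^{-11}$, (15) shows that $\log\psi$ increases by at least $N^{-9}/2$. Hence, once $\psi$ has reached $N^{-11}$, it never falls below $N^{-11}/2$.

If it never reaches $N^{-11}$, its values grow geometrically and sum to $O(N^{-2})$. Then $\Phi$ changes by $O(1/N)$ in total. Since $\lambda>\theta_k$ initially and $h_A\ge0.9\theta_k$, the last probe has $\Psi\ge1/2$, a contradiction.

Passing from the last probe to the kick multiplies the load by $nN^4(1+O(N^{-5}))$. This gives (14), so the kick is admissible and live. By (9) and (10), it ends with $\|K_A\|\le\theta_k(1+O(\delta))$. ∎

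### C.3 Proof of Theorem 5.1

We track the eigenvalues with $d$ numbers called *markers*. The markers of a cluster $B$ are initially the eigenvalues of $H_B$, with multiplicity. At a kick with leading cluster $A$, the largest marker of $A$ is *moved*: it is multiplied by $(1-|y|^2)^2$. Consider two further events.

- **(G4)** Each of the first $N^{10}$ kicks moves a marker to logarithmic distance at least $\sqrt\varepsilon$ from the positions of all $d$ markers before that kick.
- **(G5)** If there are at least $N^{10}$ kicks, then at least a quarter of the first $N^{10}$ have $\xi_1^2\ge1$.

We show by induction that (R1)–(R4) hold at the start of every round, provided none of (G1)–(G5) has yet failed. The claims below concern the state after the opening phase, or after any number of rounds to which Lemma C.1 applies.

**Claim 1:** *There have been fewer than $N^{10}$ kicks, and the ordered eigenvalues of each $K_B$ agree with its ordered markers up to a factor $\exp(N^{11}\varepsilon)$.*

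Consider one of the first $N^{10}$ kicks, and put $\hat y:=y/|y|$. By (G4), $|y|^2\ge\sqrt\varepsilon/4$, so (9) gives $(I-X)\hat y=O(\varepsilon)$. Thus $X$ is within $O(\varepsilon)$ of
$$\hat y\hat y^T+(I-\hat y\hat y^T)X(I-\hat y\hat y^T),$$
whose top eigenvalue is $1$, with eigenvector $\hat y$. By (10), $X^+$ is within $O(\varepsilon)$ of the same matrix with this eigenvalue replaced by $(1-|y|^2)^2$.

By Weyl's inequality, each active round therefore adds $O(\varepsilon)$ to the logarithmic discrepancy between eigenvalues and markers, including the effect of its probes. All other changes total $O^*(e^{-N^2})$. This proves the agreement for up to $N^{10}$ kicks.

A marker moved in round $k$ starts at $\theta_k\exp(O(N^{11}\varepsilon))$, and $|y|^2\le3/N$. Since the $\theta_k$ decrease, every marker of $B$ lies in
$$[\,0.95\min\{h_B,\theta_k\},\ h_B\,]\subset[1/(2\kappa),1]\tag{16}$$
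at the start and end of round $k$. By (14), each kick has $|y|^2\ge N^{-8}\xi_1^2/3$. By (G5), $N^{10}$ kicks would lower the sum of the logarithms of the markers by at least $N^2/12>d\log(2\kappa)$, contradicting (16).

**Claim 2:** *For distinct clusters $A$ and $B$, the norms $\|K_A\|$ and $\|K_B\|$ differ by a factor of at least $e^{\gamma/2}$.*

If the largest marker of either cluster has been moved, then the two largest markers are at logarithmic distance at least $\sqrt\varepsilon$, by (G4) applied to the more recent move. Claim 1 then suffices.

Otherwise, suppose that $h_A>h_B$. By (G4), a moved marker lies below every unmoved marker of its own cluster, so the first $\dim A$ kicks of $A$ move distinct markers. Since $A$ has an unmoved marker, it has received fewer than $\dim A$ kicks.

By Lemma C.1 and the first identity in (10), every cluster $B'$ satisfies
$$K_{B'}=H_{B'}-Z_{B'}+O(N^{15}\delta h_{B'}),$$
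where $Z_{B'}\succeq0$ has rank at most the number of kicks that $B'$ has received. Thus $Z_A$ has a nontrivial kernel. Since $N^{15}\delta=N^{-54}\gamma$, we get
$$\|K_A\|\ge e^{-\gamma/4}\lambda_{\min}(H_A),\qquad\|K_B\|\le e^{\gamma/4}h_B.$$
The claim follows because $\lambda_{\min}(H_A)\ge e^\gamma h_B$.

**Closing the induction:** Claim 1 and (16) give (R1). Lemma C.1 and $\theta_k\le e^{2\delta}\theta_{k+1}$ give (R2), which is immediate for the first round. Claim 2 gives (R3). There are at most $3nN^{20}\delta$ live cycles, so Theorem B.2 gives
$$\log\mathcal D\le1+3nN^{23}\delta\le n\gamma/40,$$
together with $|v|\le\sigma^{3/2}$. This is (R4).

**Probability:** It suffices to bound, for each of (G1)–(G5), the probability that it is the first to fail. Whether a cycle is a kick is determined before its perturbation, so Hoeffding's inequality gives the bound $1/N$ for (G5).

At a kick preceded by no failure, (14) holds. Conditionally on the past, $|y|^2$ is then $c\,\xi_1^2$ plus an independent term, where $c\ge N^{-8}/3$. Given (G1), a violation of (G4) requires $|y|^2$ to lie in one of $d$ intervals of length $O(\sqrt\varepsilon)$. The variable $\xi_1^2$ lies in any interval of length $l$ with probability at most $\sqrt l$. So the bound for (G4) is
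$$O\big(N^{10}\cdot d\cdot N^4\varepsilon^{1/4}\big)\le1/N.$$
All five events therefore hold with probability at least $1-5/N\ge1-p$.

**Convergence:** The last round has $e^{-2\delta}\le\kappa\theta_{k_{\max}}\le1$. At time $T_0$ every cluster is thus awake, so $|u|\le\sigma^{3/2}$. Claim 1, (16) and Lemma C.1 give $\|I-\kappa K\|\le0.1$.

By (8) and induction, each subsequent step of size $\kappa$ at least halves $|u|$, while $W$ moves by $O^*(\sigma^{3/2})$ in total. In particular $\|I-\kappa K\|\le0.2$ forever, so $K$ has condition number at most $2$. The error in the original variables is
$$|Wu|/\omega\le2\sigma^{3/5}\,2^{-(t-T_0)}\le2^{-(t-T_0)}.\qquad∎$$

## D Lower bounds

We reduce to polynomials as in [2], and then use an elementary version of the classical minimum-modulus estimates of function theory.

**Lemma D.1.** *Let $Q$ be a polynomial with $Q(0)=1$, and let $\mathcal S:=\{h\in[1/\kappa,1]:|Q(h)|\le1/2\}$. If $\int_{\mathcal S}dh/h\ge\frac12\log\kappa$, then $\deg Q\ge(\kappa^{1/20}-1)/2$.*

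*Proof.* Let $r_i$ be the moduli of the roots of $Q$, and put $G(h):=\sum_ih/(h+r_i)\le\deg Q$. For $h\in\mathcal S$ we have $\prod_i|1-h/r_i|\le1/2$, so
$$\sum_i\log\frac{r_i+h}{|r_i-h|}\ge\log2+\sum_i\log(1+h/r_i)\ge\log2+G(h).$$
The integral $\int_0^t\log\frac{1+x}{|1-x|}\frac{dx}x$ is at most $\pi^2t/4$ for $t\le1$, by its power series. It is at most $\pi^2/2$ for all $t$, by the symmetry $x\mapsto1/x$. It is therefore at most $10t/(1+t)$, and consequently
$$Y(h):=\int_{\mathcal S\cap(0,h]}\big(\log2+G(x)\big)\frac{dx}x\le10\,G(h).$$
Thus $hY'(h)\ge\log2+Y(h)/10$ almost everywhere on $\mathcal S$. Integrating gives $Y(1)\ge10\log2\cdot(\kappa^{1/20}-1)$, while $Y(1)\le10\deg Q$. ∎

*Proof of Theorem 5.2.* Fix $w$ with $|w|=1$. Run the method with the same randomness on the two problems $(hI,w)$ and $(hI,-w)$, obtaining outputs $x_T^+$ and $x_T^-$. Put
$$Q(h):=1-\tfrac12\langle x_T^+-x_T^-,w\rangle.$$
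This is a random polynomial in $h$, and $Q(0)=1$ because the two runs coincide at $h=0$.

For a method (3), $\deg Q\le T$. For GD on (2), a step raises the degree of the weights from $m$ to at most $3m+1$, so $\deg Q\le3^T$.

For each $h\in[1/\kappa,1]$, both runs succeed with probability at least $1/2$, in which case $|Q(h)|\le1/2$. By Fubini's theorem, some realisation of $Q$ satisfies the hypothesis of Lemma D.1. Both bounds follow. ∎
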